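\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ata}{\textsc{All-to-all Communication}}
\newcommand{\few}{\textsc{Few}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\Ent}{\mathrm{Ent}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}

\begin{document}

\title{Small Memory Forces Superlinear Time for Deterministic\\ All-to-all Communication in Anonymous Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much time is lost when the nodes of an anonymous dynamic network have little memory. The system has $n$ nodes without identifiers. Links are undirected and may change in every round, provided that every $\cT$ consecutive rounds are temporally connected. Each node has an input message of $2\lceil\log n\rceil$ bits, keeps $S$ bits from one round to the next, and writes its results to storage that it cannot read.

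In all-to-all communication, every node must output all input messages with their multiplicities. We prove that every deterministic algorithm for this task needs
\[
\Omega\Big(\cT\cdot\max\big\{\,n^{3/2}/S^2,\ \ n\,(n\log n/S^2)^{1/3}\,\big\}\Big)
\]
rounds. Coding, local computation and message size are unrestricted, and $n$ may be known. Thus, on networks that are connected in every round, logarithmic memory forces $\Omega(n^{3/2}/\log^2 n)$ rounds, and linear time requires $\Omega(\sqrt{n\log n})$ bits of memory. History trees, which use large memory and large messages, solve the task in linear time. This confirms a hypothesis of Kowalski and Mosteiro. The main tool is a general simulation of deterministic small-memory algorithms by two-party protocols, in which the adversary repeatedly returns distinguished nodes to a common state.
\end{abstract}

\section{Introduction}
\label{sec:intro}

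In the Congested Clique~\cite{LPPP05}, every node hears from every other node in each round. Kowalski and Mosteiro~\cite{KM22} asked what it costs to provide this service in a much weaker system, where nodes are anonymous, messages and memory have $O(\log n)$ bits, and an adversary changes the links. They named this model Anonymous Dynamic Congested Systems (ADCS). For a constant connectivity parameter $\cT$, they solved \ata{} in it deterministically in polynomial time. They closed with the challenge of proving stronger lower bounds, and with the hypothesis that nodes powerful enough to process history trees can be provably faster.

Half of this hypothesis is known. With history trees, a network with a leader that is connected in every round learns the multiset of its inputs in $3n$ rounds~\cite{DV22}. But is linear time really out of reach for nodes with logarithmic memory? A fixed cut cannot show this, since it carries $\Omega(\log n)$ bits per round and the whole input has $O(n\log n)$ bits. The superlinear lower bounds that we know of for undirected networks allow only token forwarding~\cite{KLO10,DPRSV13,HK12} or only one-bit messages~\cite{BDV26}. An ADCS algorithm is subject to neither restriction. In this work we prove the missing half.

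\parhead{Our Contributions and Approach}
All our results concern deterministic algorithms on anonymous nodes that keep $S$ bits between rounds and whose output is write-only. Input messages have $2\lceil\log n\rceil$ bits. Table~\ref{tab:results} compares the bounds with earlier work.
\begin{itemize}
\item \ata{} needs $\Omega(\cT n^{3/2}/S^2)$ rounds, and also $\Omega(\cT n(n\log n/S^2)^{1/3})$ rounds (Theorem~\ref{thm:main}). In ADCS, this gives $\Omega(\cT n^{3/2}/\log^2 n)$. An algorithm with $O(\cT n)$ rounds needs $S=\Omega(\sqrt{n\log n})$. The same bounds hold for a problem with a one-bit answer, namely comparing the number of distinct inputs with a threshold.
\item If the network is connected in every round and has dynamic diameter at most $D$, where $16\le D\le n$, the bound is $\Omega(n\sqrt D/S^2)$ (Theorem~\ref{thm:param}). So the diameter enters as a factor.
\item Batching does not help. With logarithmic memory, $L$ instances need $\Omega(L\cT n^{3/2}/\log^2 n)$ rounds (Corollary~\ref{cor:batch}).
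\end{itemize}

\begin{table}[htbp]
\centering
\begin{tabular}{c|c|c|c|c}
Ref & Message size & Memory & Assumption & Rounds\\
\hline
\cite{KM22} & $O(\log n)$ & $O(\log n)$ & $\ell$ known & $n^{O(1)}$\\
\cite{DV22} & no limit & no limit & $\ell=1$ & $O(n)$\\
\cite{DV25} & $O(\log n)$ & no limit & $\ell=1$ & $O(n^3)$\\
\cite{CDM27} & $O(\log n)$ & $O(n\log n)$ & $\ell$ and $D$ known & $O(nD)$\\
\hline
\cite{DPRSV13} & one token & no limit & token forwarding only & $\Omega(n^2/\log n)$\\
\cite{BDV26} & one bit & no limit & & $\Omega(n^2)$\\
\hline
this work & no limit & $O(\log n)$ & anonymous & $\Omega(n^{3/2}/\log^2 n)$\\
this work & no limit & $S$ & anonymous, $16\le D\le n$ & $\Omega(n\sqrt D/S^2)$\\
this work & no limit & $S$ & anonymous & $\Omega(n(n\log n/S^2)^{1/3})$
\end{tabular}
\caption{Deterministic \ata{} on undirected networks that are connected in every round, with input messages of $2\lceil\log n\rceil$ bits. Sizes are in bits, $\ell$ is the number of supervisors (leaders), and $D$ bounds the dynamic diameter. Our bounds hold even if $n$, $\ell$ and $D$ are known.}
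\label{tab:results}
\end{table}

The core of the paper is a simulation (Theorem~\ref{thm:sim}). Two players, each holding part of the input, simulate the network using only about $\mathrm{poly}(S,\log n)/\sqrt n$ bits per round, although the network stays connected. Each player controls a private part of the network, and both know the states in a third, public part.

To connect her part to the public part for $d$ rounds, a player attaches $d$ identical nodes to the public part and pulls them back one per round. The node being pulled back touches both parts and serves as the bridge. Such an \emph{episode} costs her only the $S$ bits that describe the common state. Afterwards, however, the $d$ nodes have different histories, so her supply of identical nodes lasts only $O(n)$ rounds.

This is where the memory bound is used. We show that $O(S^3\log n)$ special episodes suffice to make the nodes identical again, whatever the algorithm does (Theorem~\ref{thm:schedule}). Since links are undirected, the public nodes that take part in a special episode learn private information, and we pay for all $d$ of them. The two costs balance when $d$ is roughly $\sqrt n$.

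\parhead{Roadmap}
Section~\ref{sec:relwork} reviews related work, Section~\ref{sec:model} defines the model, and Section~\ref{sec:prel} collects simple reductions and definitions. Section~\ref{sec:main} derives the lower bounds. Their two components, the simulation and the schedule, are presented and analyzed in Sections~\ref{sec:sim} and~\ref{sec:schedule}. Section~\ref{sec:large} adapts them to larger memories.

\section{Related Work}
\label{sec:relwork}

Polynomial-time counting in anonymous dynamic networks was first achieved by distributing potential~\cite{KM20}, and~\cite{KM22} adapted that method to logarithmic messages and memory. Berenbrink et al.~\cite{BEFGHK26} recently obtained counting with a unique leader in $O(\cT n^3\log n)$ rounds, with $O(\log n+\log\cT)$ bits per message and of memory. Di Luna and Viglietta introduced history trees~\cite{DV22}. These give the multiset of inputs in $O(\cT n)$ rounds for a constant number of leaders~\cite{DV23}, and in $O(\cT n^3)$ rounds with one leader and logarithmic messages~\cite{DV25}. Castronuovo, Dennunzio and Margara~\cite{CDM27} need $O(nD)$ rounds with logarithmic messages when $D$ is known. These multiset algorithms store at least a table of all distinct inputs.

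Kuhn, Lynch and Oshman~\cite{KLO10} proved that disseminating $n$ tokens takes $\Omega(n\log n)$ rounds if tokens can only be stored, copied and forwarded. Dutta et al.~\cite{DPRSV13} raised this to $\Omega(n^2/\log n)$, and Haeupler and Kuhn~\cite{HK12} extended their argument. These bounds allow identifiers and unlimited memory. They do not apply to algorithms that combine messages, such as network coding~\cite{HKa11}. Blanc, Di Luna and Viglietta~\cite{BDV26} proved a lower bound for arbitrary deterministic algorithms with one-bit messages. Their adversary places nodes that send the same message next to each other, which gives nothing once all messages can differ. Memory lower bounds for anonymous dynamic broadcast were proved by Parzych and Daymude~\cite{PD24}. They concern solvability with at most logarithmic memory, and not running time.

We use three known ideas. The first is to reduce from two-party communication by letting the players simulate changing sets of nodes; see~\cite{YZJ18} for dynamic networks. The second is the folklore fact that a star with a new center in each round delays information; see~\cite{KO11}. The third is the argument by which Stoeckl~\cite{S23} bounds the space needed to find a missing item in a stream. It repeatedly shrinks the set of possible outputs, using a counting step from~\cite{CGS22}. Our Lemma~\ref{lem:robust} is an abstract form of that argument.

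\section{Problem and Model}
\label{sec:model}

Logarithms are to base 2, and $[x]=\{1,\dots,x\}$. There are $n\ge16$ nodes, of which $\ell$ are supervisors. The value of $\ell$ is arbitrary. Each node has a read-only \emph{label}, consisting of its supervisor bit and its input. The all-zero input is called \emph{blank}. Each node also has a \emph{state} in $Q=\{0,1\}^S$, where $S\ge1$, which is initially $0^S$.

An \emph{evolving graph} is a sequence $G_1,G_2,\dots$ of simple undirected graphs on the nodes. In round $t$, a node receives the multiset of the pairs (label, state) of its neighbors in $G_t$, with states taken at the start of the round. It then changes its state and appends a string to its output. Both actions are arbitrary functions of $t$, its label, its state and the received multiset. These functions are the same for all nodes and may depend on $n$, $\ell$ and all other parameters. Nodes cannot read their output.

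This model contains ADCS as the case $S=O(\log n)$, because an ADCS message is a function of the sender's label and state. Here we regard the link buffers of~\cite{KM22} as holding only the messages of the current round. We regard its external storage as write-only, which is how it is used in the algorithm and in the memory lower bound of that paper.

An evolving graph is \emph{$\cT$-connected} if, within any $\cT$ consecutive rounds, every node has a path to every other node whose links appear in nondecreasing order of rounds. Thus $1$-connected means connected in every round. The \emph{dynamic diameter} is at most $D$ if flooding, started at any node in any round and advancing one hop per round, reaches all nodes within $D$ rounds. Every $1$-connected evolving graph has dynamic diameter less than $n$.

Let $F$ be a function of the multiset of inputs. An algorithm \emph{computes $F$ in $R$ rounds} on a class of evolving graphs if, for every input and every graph in the class, a fixed rule recovers the value of $F$ from what any one node writes in the first $R$ rounds. Termination is not required. In \ata{}, $F$ is the multiset itself, and its elements may be written in any order. The predicate $\few_k$ is true if the network contains at most $k+1$ distinct inputs. An algorithm for \ata{} also computes $\few_k$.

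\section{Preliminaries}
\label{sec:prel}

\subsection{Simple Reductions}

\begin{observation}
\label{obs:T}
If an algorithm with $S$ bits of memory computes $F$ in $R$ rounds on all $\cT$-connected evolving graphs, then another one computes $F$ in $\lceil R/\cT\rceil$ rounds on all $1$-connected evolving graphs.
\end{observation}

\begin{proof}
Insert $\cT-1$ empty graphs before each graph of a $1$-connected sequence. The result is $\cT$-connected. The evolution of an isolated node is determined by its label, its state and the round number. So a node can compute the effect of the empty rounds on itself and on its next neighbors, and simulate $\cT$ rounds in one.
\end{proof}

For $1\le k\le n/8$, fix the supervisors and two disjoint sets $V_A,V_B$ of $k$ nodes each. Alice holds the inputs of $V_A$, Bob holds those of $V_B$, and all other inputs are blank. This turns $F$ into a two-party function $F_k$. Let $\cc(F_k)$ be the least worst-case length of a deterministic protocol whose transcript determines $F_k$.

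\begin{observation}
\label{obs:D}
Let $16\le D\le n$, and suppose that $F_k$ is not constant. If an algorithm computes $F$ in $R$ rounds on all $1$-connected evolving graphs of dynamic diameter at most $D$, then $R>D/2$.
\end{observation}

\begin{proof}
Take a static path with $\lfloor D/2\rfloor$ links on nodes outside $V_A\cup V_B$, and attach all other nodes to one of its ends. For $\lfloor D/2\rfloor$ rounds, the output at the other end does not depend on the players' inputs.
\end{proof}

\begin{observation}
\label{obs:eq}
For inputs of $2\lceil\log n\rceil$ bits and $F=\few_k$, we have $\cc(F_k)\ge k\log n$.
\end{observation}

\begin{proof}
Give each player a set of $k$ distinct nonblank inputs. The predicate holds exactly when the two sets are equal. By the fooling set bound for equality~\cite{KN97}, $\cc(F_k)\ge\log\binom{n^2-1}{k}\ge k\log n$.
\end{proof}

\subsection{Automata and Schedules}
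\label{sec:automata}

An \emph{automaton} with $E$ episodes of length $d$ is a family of maps $f_{e,j}\colon Q\to Q$, for $e\in[E]$ and $j\in\{0,\dots,d\}$. It reads a \emph{word} $w\in\{0,\dots,d\}^E$ by applying $f_{1,w_1},\dots,f_{E,w_E}$ in this order. For $H\subseteq[E]$, an \emph{$H$-word} is a word whose letters outside $H$ are $0$.

Suppose we are given positive integer \emph{quotas} $\kappa_1,\dots,\kappa_\tau$ and start states $s_1,\dots,s_\tau$. A \emph{schedule} consists of a set $H\subseteq[E]$ of \emph{exposed} episodes, pairwise disjoint sets $I_1,\dots,I_\tau\subseteq[E]$ with $|I_i|=\kappa_i$, and a word $w^{e,j}$ for each $e\in\bigcup_i I_i$ and $j\in[d]$, such that:
\begin{enumerate}
\item[(S1)] every episode belongs to $H$ or to some $I_i$ (possibly to both);
\item[(S2)] $w^{e,j}$ is an $(H\cup\{e\})$-word whose letter in episode $e$ is $j$;
\item[(S3)] the words $w^{e,1},\dots,w^{e,d}$ agree before episode $e$;
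\item[(S4)] for each $i$, all words $w^{e,j}$ with $e\in I_i$ lead from $s_i$ to the same final state.
\end{enumerate}
Taking $H=[E]$ and no quotas is trivial. The point of Section~\ref{sec:schedule} is to make $H$ small.

\section{Lower Bounds for All-to-all Communication}
\label{sec:main}

We state the simulation here and prove it in Section~\ref{sec:sim}. All hidden constants in the paper are absolute.

\begin{theorem}
\label{thm:sim}
Let $16\le D\le n$ and $1\le k\le n/8$, and let the inputs have any length. Suppose that a deterministic algorithm with $S$ bits of memory computes $F$ in $R$ rounds on all $1$-connected evolving graphs of dynamic diameter at most $D$. It suffices that it does so when all inputs outside $V_A\cup V_B$ are blank. Then
\[
\text{(a)}\quad \cc(F_k)=O\left(\frac{RS}{D}+\frac{R^2S^4\log n}{nD}\right),
\qquad\qquad
\text{(b)}\quad \cc(F_k)=O\left(RS^{5/2}\sqrt{\frac{\log n}{D}}\right).
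\]
\end{theorem}

Part (a) turns any deterministic communication lower bound into a time lower bound. We apply it to equality.

\begin{theorem}
\label{thm:param}
Let $16\le D\le n$, $1\le k\le n/8$ and $kD\ge n$, and let inputs have $2\lceil\log n\rceil$ bits. Every deterministic algorithm with $S$ bits of memory that computes $\few_k$ on all $1$-connected evolving graphs of dynamic diameter at most $D$ needs $\Omega(\sqrt{nkD}/S^2)$ rounds. This holds even if at most $2k$ nodes have nonblank inputs. In particular, \ata{} on these graphs needs $\Omega(n\sqrt D/S^2)$ rounds.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:eq}, one of the two terms in Theorem~\ref{thm:sim}(a) is $\Omega(k\log n)$. Hence
\[
R=\Omega\left(\min\left\{\frac{kD\log n}{S},\ \frac{\sqrt{nkD}}{S^2}\right\}\right).
\]
Since $kD\ge\sqrt{nkD}$, the second expression is the smaller one. For the last statement take $k=\lfloor n/8\rfloor\ge n/16$.
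\end{proof}

\begin{theorem}
\label{thm:main}
Let inputs have $2\lceil\log n\rceil$ bits. Every deterministic algorithm with $S$ bits of memory that solves \ata{}, or only computes $\few_{\lfloor n/8\rfloor}$, on all $\cT$-connected evolving graphs needs
\[
\Omega\left(\cT\cdot\max\left\{\frac{n^{3/2}}{S^2},\ \ n\left(\frac{n\log n}{S^2}\right)^{1/3}\right\}\right)\ \text{rounds.}
\]
\end{theorem}

\begin{proof}
For $\cT=1$, the first bound is Theorem~\ref{thm:param} with $D=n$, and the second is Theorem~\ref{thm:large} in Section~\ref{sec:large}. For general $\cT$, both bounds apply to $\lceil R/\cT\rceil$ by Observation~\ref{obs:T}. This number is at least $2$ by Observation~\ref{obs:D}, so $R\ge\cT\lceil R/\cT\rceil/2$.
\end{proof}

With inputs of only $\lceil\log n\rceil$ bits, the fooling set still gives $\cc(F_k)=\Omega(n)$ for $k=\lfloor n/8\rfloor$. The first bound then becomes $\Omega(\cT n^{3/2}/(S^2\sqrt{\log n}))$.

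\begin{corollary}
\label{cor:sep}
Let inputs have $2\lceil\log n\rceil$ bits. Deterministic \ata{} in ADCS needs $\Omega(\cT n^{3/2}/\log^2 n)$ rounds. Every deterministic algorithm that solves it in $O(\cT n)$ rounds keeps $\Omega(\sqrt{n\log n})$ bits per node.
\end{corollary}

Together with the $O(\cT n)$-round algorithms of~\cite{DV22,DV23}, this is the separation hypothesized in~\cite{KM22}. The loss persists when many instances are given in advance.

\begin{corollary}
\label{cor:batch}
Suppose that the input of each node is a list of $L$ messages of $2\lceil\log n\rceil$ bits, and that every node must output the multiset of the $i$-th messages for each $i\in[L]$. A deterministic algorithm with $S$ bits of memory needs $\Omega(L\cT n^{3/2}\sqrt{\log n}/S^{5/2})$ rounds on $\cT$-connected evolving graphs.
\end{corollary}

\begin{proof}
Let $k=\lfloor n/8\rfloor$. The output decides equality of two lists of $L$ sets as in Observation~\ref{obs:eq}, so $\cc(F_k)\ge Lk\log n$. Apply Theorem~\ref{thm:sim}(b) with $D=n$, and introduce $\cT$ as in Theorem~\ref{thm:main}.
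\end{proof}

\section{Simulating the System with Two Players}
\label{sec:sim}

We now prove Theorem~\ref{thm:sim}. We may assume that $F_k$ is not constant, so $R>D/2$. The players construct an evolving graph while they simulate the algorithm on it. The graph depends on their inputs, which is legitimate because the algorithm must be correct for every pair of an input and an evolving graph.

Let $N_0=\lfloor D/16\rfloor\ge D/32$. For an integer $d\in[N_0]$ to be chosen later, put
\[
E=\lfloor N_0/d\rfloor,\qquad N=Ed,\qquad M=\lceil R/N\rceil .
\]
Then
\begin{equation}
\label{eq:params}
D/64\le N\le D/16,\qquad M\le 66R/D,\qquad ME\le 5R/d .
\end{equation}
Theorem~\ref{thm:schedule} in Section~\ref{sec:schedule} provides quotas $\kappa_1,\dots,\kappa_\tau$ with sum at most $E$, depending only on $S$ and $E$. With these quotas, every automaton and all start states admit a schedule with at most $K=\lceil c_0S^3\log n\rceil$ exposed episodes, where $c_0$ is a constant.

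\subsection{The Adversary}
\label{sec:adversary}

\parhead{Roles}
At any time, each node belongs to Alice, belongs to Bob, or is \emph{public}. Initially Alice owns the following nodes:
\begin{itemize}
\item the set $V_A$;
\item $N$ \emph{hosts} $a_1,\dots,a_N$ with blank inputs;
\item at most $N$ \emph{shuttles}, divided into $\tau$ \emph{teams}, where team $i$ has $\kappa_i d$ members.
\end{itemize}
Bob owns $V_B$ and his own hosts and shuttles. All shuttles have the same label. This is possible because at least $3n/8$ nodes outside $V_A\cup V_B$ have the same supervisor bit. The remaining nodes, at least $n/2$ of them, are public. One of them is the \emph{observer} $o$.

Public nodes may later be \emph{retired}, that is, handed over to a player. We will retire at most $n/4$ nodes in total. So at least $n/4\ge3N+1$ nodes are always public.

The execution has $M$ \emph{phases}. A phase consists of $N$ \emph{working rounds}, divided into $E$ episodes of $d$ rounds, followed by four \emph{mixing rounds}. At the start of a phase, a fixed rule selects $3N$ distinct public nodes other than $o$. They are the \emph{hubs} $h_1,\dots,h_N$, Alice's \emph{ports} $p_1,\dots,p_N$, and Bob's ports $p'_1,\dots,p'_N$. Alice also selects a set $H\subseteq[E]$ and a word for each of her shuttles, as explained after Claim~\ref{claim:streams}. We describe her side only. Bob's side is the same, with his own hosts, ports, set and words.

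\parhead{Working rounds}
Working round $t=(e-1)d+r$, with $e\in[E]$ and $r\in[d]$, has the following links.
\begin{enumerate}
\item The hub $h_t$ is adjacent to all other public nodes.
\item The host $a_t$ is adjacent to all other nodes of Alice that are not shuttles.
\item A shuttle whose letter in episode $e$ is $j$ is adjacent to $p_t$ if $r\le j$, and to $a_t$ if $r\ge j$.
\item If $e\in H$, the round is \emph{exposed} for Alice, and $a_t$ is adjacent to $p_t$.
\end{enumerate}
Thus a shuttle with letter $0$ stays with the hosts. A shuttle with letter $j\ge1$ waits at the ports for $j-1$ rounds, touches both sides in the next round, and then returns to the hosts.

There are two variants. In the \emph{retiring} variant, the port $p_t$ of an exposed round belongs to Alice from the next round on. In the \emph{announcing} variant, it stays public.

\parhead{Mixing rounds}
The observer is adjacent to all other public nodes, to $a_1$, and to Bob's first host. Each of these two hosts is adjacent to all other nodes of its owner. After the last phase, this tree is kept forever.

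\subsection{Analysis of the Adversary}

The first claim is the reason for using a new host, hub and port in every round. What the shuttles hear during a phase does not depend on what they do in it.

\begin{claim}
\label{claim:streams}
The state of $a_t$ at the start of working round $t$ is determined by the states of Alice's hosts at the start of the phase. The states of $h_t,p_t,p'_t$ at the start of working round $t$ are determined by the public states at the start of the phase. None of them depends on the players' sets or words.
\end{claim}

\begin{proof}
In each working round $t'<t$, the only neighbor of $a_t$ is $a_{t'}$, and the only neighbor of each of $h_t,p_t,p'_t$ is $h_{t'}$. The claim follows by induction on $t$.
\end{proof}

In round $t$, a shuttle hears only $a_t$, only $p_t$, or both. By Claim~\ref{claim:streams}, the effect of episode $e$ on a shuttle with letter $j$ is therefore a fixed map $f_{e,j}\colon Q\to Q$. These maps form an automaton. We maintain two invariants.
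\begin{enumerate}
\item[(I1)] At the start of each round, each player knows the states of the nodes that he or she owns. The set of public nodes and their states are determined by the transcript.
\item[(I2)] At the start of each phase, all members of a team have the same state.
\end{enumerate}
Both hold initially. By (I1), Alice can compute the automaton at the start of a phase. She takes the common state of team $i$ as $s_i$ and computes a schedule with $|H|\le K$. She gives the $\kappa_id$ words $w^{e,j}$ with $e\in I_i$ to the members of team $i$, one word each.

By (S4), each team is in a common state after the working rounds. In the mixing rounds, all its members hear the same single node. Hence (I2) is preserved.

\begin{claim}
\label{claim:episode}
If $e\notin H$, then exactly $d$ of Alice's shuttles have a nonzero letter in episode $e$. Their letters are $1,\dots,d$, and they have the same state at the start of the episode.
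\end{claim}

\begin{proof}
By (S1), $e$ belongs to some $I_i$. By (S2), the words with a nonzero letter in episode $e$ are exactly $w^{e,1},\dots,w^{e,d}$. They are given to members of one team, and they agree before $e$ by (S3).
\end{proof}

\begin{claim}
\label{claim:legal}
The evolving graph is $1$-connected and has dynamic diameter at most $D$.
\end{claim}

\begin{proof}
In working round $t=(e-1)d+r$, every other public node is adjacent to $h_t$, and every other node of Alice is adjacent to $a_t$ or $p_t$. If $e\in H$, then $a_t$ and $p_t$ are adjacent. Otherwise they are joined through the shuttle with letter $r$, which exists by Claim~\ref{claim:episode}. The same holds for Bob, so the graph is connected.

The graph of a mixing round is a spanning tree of diameter at most $4$. Any $N+7\le D$ consecutive rounds contain four consecutive rounds with the same such tree, and these complete any flooding.
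\end{proof}

\begin{lemma}
\label{lem:cost}
The players can maintain (I1) through all $M$ phases with at most $60RS/d$ bits in the retiring variant, which retires at most $132RKd/D$ nodes. In the announcing variant, they send at most $132RKdS/D$ further bits and retire no node. In both variants the transcript determines $F_k$.
\end{lemma}

\begin{proof}
At the start of episode $e$, Alice sends one bit telling whether $e\in H$. If $e\notin H$, she also sends the common state from Claim~\ref{claim:episode}. Bob does the same.

Consider working round $t=(e-1)d+r$. The neighbors of Alice's nodes are her own nodes and $p_t$, so she can update all her nodes. So can Bob. Every public node other than $p_t$ and $p'_t$ has only public neighbors, so both players can update it. It remains to handle $p_t$, as the case of $p'_t$ is symmetric.

Suppose that $e\notin H$. The neighbors of $p_t$ are $h_t$ and the $d-r+1$ shuttles with letters $r,\dots,d$. These shuttles began the episode in the announced state, and since then they have heard only the ports of the previous $r-1$ rounds. Their current state is thus determined by the transcript, and so is the new state of $p_t$.

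Suppose that $e\in H$. All neighbors of $p_t$ are public or belong to Alice, so she can compute its new state. In the retiring variant, $p_t$ now becomes hers. In the announcing variant, she sends its new state. There are at most $2Kd$ such events per phase for the two players together, and $M\le66R/D$.

In a mixing round, each player sends the state of his or her first host. The labels of the hosts are known to both, so all nodes can be updated.

Apart from announced ports, a phase costs at most $2E(S+1)+8S\le12ES$ bits. By~\eqref{eq:params}, the total is at most $60RS/d$.

The observer is never a port, so everything it receives is determined by the transcript. Hence so is its output. The $M$ phases cover at least $R$ rounds, so by Claim~\ref{claim:legal} this output determines $F_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Note first that $\cc(F_k)\le2RS$, by using only mixing rounds.

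(a) Let $x=nD/(528RK)$. If $x<1$, then $2RS\le 2RS/x=O(R^2SK/(nD))$. Otherwise use the retiring variant with $d=\min\{N_0,\lfloor x\rfloor\}$. At most $132RKx/D=n/4$ nodes are retired, as required. The cost is at most
\[
\frac{60RS}{d}\le 60RS\left(\frac{32}{D}+\frac2x\right)=O\left(\frac{RS}{D}+\frac{R^2SK}{nD}\right).
\]

(b) If $K>N_0$, then $2RS=O(RS\sqrt{K/D})$. Otherwise use the announcing variant with $d=\lfloor\sqrt{N_0/K}\rfloor$. Its cost is $O(RS/d+RKdS/D)=O(RS\sqrt{K/D})$.

Substituting $K=O(S^3\log n)$ gives both bounds.
\end{proof}

\section{Returning the Shuttles to a Common State}
\label{sec:schedule}

This section concerns only automata, as defined in Section~\ref{sec:automata}. The bound in the following theorem does not depend on the episode length $d$.

\begin{theorem}
\label{thm:schedule}
There is a constant $c_0$ with the following property. For all $S,E\ge1$ there are quotas $\kappa_1,\dots,\kappa_\tau$ with sum at most $E$ such that, for every $d$, every automaton on $Q=\{0,1\}^S$ with $E$ episodes of length $d$ and all start states $s_1,\dots,s_\tau$ admit a schedule with $|H|\le c_0S^3\log(2E)$.
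\end{theorem}

The proof has three steps. Lemma~\ref{lem:robust} finds a stretch of episodes and a final state that remains reachable whatever is read in the exposed episodes of that stretch. Lemma~\ref{lem:sample} shows that, for a random choice of exposed episodes, the same state survives any letter in most other episodes of the stretch. Finally, we cover almost all episodes by repeating this construction. Throughout, let $m=S(S+1)$.

\subsection{A Final State That Cannot Be Excluded}

\begin{lemma}
\label{lem:robust}
Let $\Gamma_1,\dots,\Gamma_m$ be nonempty sets of maps $Q\to Q$, and let $s\in Q$. Step $i$ consists of applying one map from $\Gamma_i$. Let $Z_i(q)$ be the set of states reachable from $q$ by steps $i+1,\dots,m$. Then there are $i\in[m]$, a state $q$ reachable from $s$ by steps $1,\dots,i-1$, and a state $z$ such that $z\in Z_i(f(q))$ for every $f\in\Gamma_i$.
\end{lemma}

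\begin{proof}
Suppose not. Then at every step $i$, from every state $q$ reachable from $s$, any given state $z$ can be \emph{excluded}: some $f\in\Gamma_i$ has $z\notin Z_i(f(q))$. Since $Z_i(f(q))\subseteq Z_{i-1}(q)$ for all $f\in\Gamma_i$, an excluded state stays excluded.

Let $q$ be reachable from $s$ by $i\le m-S$ steps, and let $Z=Z_i(q)$. We claim that $S$ further steps can reach a state $q'$ with $|Z_{i+S}(q')|\le|Z|/2$. For each tuple $(z_1,\dots,z_S)\in Z^S$, use these steps to exclude $z_1,\dots,z_S$ in turn, and charge the tuple to the state $q'$ reached. All entries of the tuple lie in $Z\setminus Z_{i+S}(q')$. If the claim were false, each $q'$ would be charged with fewer than $(|Z|/2)^S$ tuples. There are at most $2^S$ states $q'$, so fewer than $|Z|^S$ tuples would be charged in total, which is impossible.

Applying the claim $S+1$ times gives a state $q'$ with $|Z_m(q')|\le2^S/2^{S+1}<1$. But $Z_m(q')=\{q'\}$, a contradiction.
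\end{proof}

\subsection{Choosing the Exposed Episodes}

Fix an automaton. For $H\subseteq[E]$ and $e\in[E+1]$, let $Z_H(e,q)$ be the set of final states obtained by starting in state $q$ just before episode $e$ and reading the rest of some $H$-word. This set depends on $H$ only through $H\cap\{e,\dots,E\}$.

Let $J\subseteq[E]$ be nonempty and let $q,z\in Q$. For $e\in J$, let $q_e$ be the state just before episode $e$ when the automaton starts in $q$ just before episode $\min J$ and reads zeros. We say that $e$ is \emph{safe} for $(J,q,z)$ if
\[
z\in Z_H\big(e+1,f_{e,j}(q_e)\big)\qquad\text{for all }j\in[d].
\]
Whether $e$ is safe depends only on the elements of $H$ that are larger than $e$.

\begin{lemma}
\label{lem:sample}
Let $J_1,\dots,J_{2m}$ be disjoint subsets of $[E]$, each of size $b\ge1$. There is a set $H\subseteq\bigcup_iJ_i$ of size $O(S^3)$ such that the following holds for all $J\in\{J_1,\dots,J_{2m}\}$ and $q,z\in Q$. If all episodes in $H\cap J$ are safe for $(J,q,z)$, then at least $\lceil b/2\rceil$ episodes in $J$ are safe for $(J,q,z)$.
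\end{lemma}

\begin{proof}
Let $\gamma=\ln(8m\cdot4^S)=O(S)$. If $b\le2\gamma$, take $H=\bigcup_iJ_i$, which has size at most $4m\gamma$. Otherwise include each element of $\bigcup_iJ_i$ in $H$ independently with probability $\rho=2\gamma/b$.

Fix $(J,q,z)$, and reveal the random choices in decreasing order of episodes. When we arrive at an episode of $J$, it is already decided whether it is safe. So each unsafe episode enters $H$ with probability $\rho$, conditioned on everything revealed earlier. The probability that $J$ has at least $b/2$ unsafe episodes and that none of them is in $H$ is therefore at most $(1-\rho)^{b/2}\le\exp(-\gamma)$.

There are $2m\cdot4^S$ triples, so with probability at least $3/4$ this happens for none of them. The expected size of $H$ is $4m\gamma$, so $|H|\le8m\gamma=O(S^3)$ with probability at least $1/2$. Hence some $H$ has both properties.
\end{proof}

\subsection{Analysis of the Schedule}

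\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
We first define the quotas, in levels $\nu=0,1,\dots$. Let $u_0=E$. As long as $u_\nu\ge2m$, put $b_\nu=\lfloor u_\nu/(2m)\rfloor$, create $m$ teams with quota $\lceil b_\nu/2\rceil$ each, and set $u_{\nu+1}=u_\nu-m\lceil b_\nu/2\rceil$. Since $u_\nu/(4m)\le b_\nu\le u_\nu/(2m)$, we have $0<u_{\nu+1}\le7u_\nu/8$. Thus there are $O(\log(2E))$ levels, and the quotas sum to at most $E$. They depend only on $S$ and $E$.

Now let the automaton and the start states be given. At the start of level $\nu$, exactly $u_\nu$ episodes have not been assigned to a team. Divide the first $2mb_\nu$ of them, in increasing order, into $2m$ consecutive \emph{groups} of size $b_\nu$. Let $H_\nu$ be the set given by Lemma~\ref{lem:sample} for these groups. We treat the $m$ teams of the level one at a time, and each of them uses one group.

Consider the next team. At least $m$ groups are still unused. Choose $m$ of them, let $\alpha_1<\dots<\alpha_m$ be their first episodes, and put $\alpha_{m+1}=E+1$. Let $\Gamma_i$ be the set of maps obtained by reading episodes $\alpha_i,\dots,\alpha_{i+1}-1$ of all $H_\nu$-words. Let $s$ be the state reached from the team's start state by reading zeros before episode $\alpha_1$. In the notation of Lemma~\ref{lem:robust}, we then have $Z_i(\cdot)=Z_{H_\nu}(\alpha_{i+1},\cdot)$.

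Take $i,q,z$ from Lemma~\ref{lem:robust}, and let $J$ be the group whose first episode is $\alpha_i$. Then $J\subseteq\{\alpha_i,\dots,\alpha_{i+1}-1\}$. Moreover, some prefix $\pi$ of an $H_\nu$-word, ending just before episode $\alpha_i$, leads from the team's start state to $q$.

Let $e\in H_\nu\cap J$ and $j\in[d]$. Reading $j$ in episode $e$, and zeros in the other episodes from $\alpha_i$ to $\alpha_{i+1}-1$, gives a map in $\Gamma_i$. So $z$ is still reachable afterwards, which implies $z\in Z_{H_\nu}(e+1,f_{e,j}(q_e))$. Hence every episode of $H_\nu\cap J$ is safe for $(J,q,z)$. By Lemma~\ref{lem:sample}, at least $\lceil b_\nu/2\rceil$ episodes of $J$ are safe. Assign exactly that many safe episodes to the team.

For each assigned episode $e$ and each $j\in[d]$, define $w^{e,j}$ as follows. It begins with $\pi$, has zeros from episode $\alpha_i$ to episode $e-1$, and has letter $j$ in episode $e$. It ends with a suffix of an $H_\nu$-word that leads to $z$, which exists because $e$ is safe. These words satisfy (S3) and (S4), and they satisfy (S2) for any $H\supseteq H_\nu$.

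After the last level, fewer than $2m$ episodes are unassigned. Let $H$ consist of these episodes and of all the sets $H_\nu$. Then (S1) holds, and $|H|=O(S^3\log(2E))$.
\end{proof}

\section{Larger Memories}
\label{sec:large}

The bound $n^{3/2}/S^2$ is superlinear only for $S=o(n^{1/4})$. To reach larger $S$, we use a single team and tolerate a few rounds without a bridging shuttle. The proof of the next lemma is a standard chain-rule argument. We write $\Ent$ for Shannon entropy.

\begin{lemma}
\label{lem:one}
For every automaton with $E$ episodes of length $d$, every start state $s$ and every integer $K\ge1$, there are a set $H\subseteq[E]$ with $|H|\le K$, an $H$-word $w$, and a set $\cB\subseteq([E]\setminus H)\times[d]$ with $|\cB|\le2SEd/K$ such that the following holds. For every $(e,j)\in([E]\setminus H)\times[d]$ outside $\cB$, some $(H\cup\{e\})$-word $w^{e,j}$ agrees with $w$ before episode $e$, has letter $j$ in episode $e$, and leads from $s$ to the same final state as $w$.
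\end{lemma}

\begin{proof}
For $i=0,\dots,K$, draw a uniform pair $(e_i,j_i)\in[E]\times[d]$ and a uniform bit $\beta_i$, all independently. Form the word whose letter in episode $e$ is the largest $j_i$ with $e_i=e$ and $\beta_i=1$, or $0$ if there is none. Let $z$ be the final state to which it leads from $s$.

Fix the pairs, and let $\beta_{\prec i}$ be the list of the bits $\beta_{i'}$ with $e_{i'}<e_i$. Call $i$ \emph{forced} if every bit vector that gives the same $z$ and the same $\beta_{\prec i}$ also has the same $\beta_i$. Then $\Pr[i\text{ is forced}]\le1-\Ent(\beta_i\mid z,\beta_{\prec i})$. Apply the chain rule in an order of nondecreasing $e_i$. Since conditioning does not increase entropy,
\[
\sum_{i=0}^K\Ent(\beta_i\mid z,\beta_{\prec i})\ \ge\ \Ent(\beta_0,\dots,\beta_K\mid z)\ \ge\ K+1-S .
\]
So the expected number of forced indices is at most $S$.

Now average over the pairs as well. By symmetry, index $0$ is forced with probability at most $S/(K+1)$. Conditioned on $\beta_0=0$, this probability is at most $2S/K$. Fix the triples $(e_i,j_i,\beta_i)$ for $i\ge1$ so that, with $\beta_0=0$, index $0$ is forced for at most $2SEd/K$ values of $(e_0,j_0)$.

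Let $H=\{e_1,\dots,e_K\}$, and let $w$ be the word obtained with $\beta_0=0$. Let $\cB$ consist of the values $(e_0,j_0)$ with $e_0\notin H$ for which index $0$ is forced. For every other value with $e_0\notin H$, some bit vector has $\beta_0=1$, the same $\beta_{\prec0}$ and the same final state. Its word is the required $w^{e_0,j_0}$.
\end{proof}

\begin{theorem}
\label{thm:large}
Let inputs have $2\lceil\log n\rceil$ bits and let $k=\lfloor n/8\rfloor$. Every deterministic algorithm with $S$ bits of memory that computes $\few_k$ on all $1$-connected evolving graphs needs $\Omega(n(n\log n/S^2)^{1/3})$ rounds.
\end{theorem}

\begin{proof}
Let the algorithm take $R=\mu n$ rounds, where $\mu>1/2$ by Observation~\ref{obs:D}. We must show that $\mu^3S^2=\Omega(n\log n)$. Put
\[
K=\lceil1000\,\mu S\rceil,\qquad d=\lfloor n/(1056\,\mu K)\rfloor .
\]
If $d=0$, then $\mu^2S=\Omega(n)$, so $\mu^3S^2\ge(\mu^2S)^{3/2}=\Omega(n^{3/2})$ and we are done. Otherwise $1\le d\le\lfloor n/16\rfloor$. We run the retiring variant of Section~\ref{sec:sim} with $D=n$ and the following changes, again described for Alice.

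She has one team of $N$ shuttles, indexed by $[E]\times[d]$. In each phase she applies Lemma~\ref{lem:one} to her automaton and to the team's state. Shuttle $(e,j)$ follows $w^{e,j}$ if this word is defined, and follows $w$ otherwise. Round $r$ of episode $e$ is exposed if $e\in H$ or $(e,r)\in\cB$. As before, in an exposed round the host is adjacent to the port, and the port is then retired.

Alice announces $\cB$ at the start of the phase. Each pair takes one continuation bit and $\lceil\log N\rceil$ further bits, which is at most $\log n$ in all, and one more bit ends the list. At the start of episode $e$, she says whether $e\in H$. If not, she sends the state that $w$ reaches just before $e$.

Claim~\ref{claim:streams} is unaffected. All shuttles end the phase in the same state, so (I2) is preserved. Consider an unexposed round $r$ of episode $e$. The shuttles adjacent to the port are those with indices $(e,j)\notin\cB$ and $j\ge r$. They include shuttle $(e,r)$, so the graph is connected. Their number is determined by $\cB$. They began the episode in the announced state and have heard only ports since then. So the port can be updated from the transcript, and (I1) is preserved as in Lemma~\ref{lem:cost}.

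By~\eqref{eq:params}, $M\le66\mu$ and $N\le n/16$. Over all phases and both players, the sets $\cB$ contain at most $4MSN/K\le n/60$ pairs. The sets $H$ account for at most $2MKd\le n/8$ exposed rounds. Hence fewer than $n/4$ nodes are retired, and the simulation can be completed. It uses at most
\[
\frac n{60}\log n+2M+\frac{60RS}{d}\ =\ \frac n{60}\log n+O(\mu^3S^2)
\]
bits. By Observation~\ref{obs:eq}, this is at least $k\log n\ge(n/16)\log n$. Therefore $\mu^3S^2=\Omega(n\log n)$.
\end{proof}

\section{Discussion and Open Problems}

We have shown that deterministic \ata{} on anonymous nodes with logarithmic memory is polynomially slower than it is with history trees. We do not know whether the exponent $3/2$ is tight. When $n$ is known, repeatedly flooding the next smallest input lists the distinct inputs in $O(n^2)$ rounds with logarithmic memory. So with logarithmic memory and known $n$, the complexity of $\few_{\lfloor n/8\rfloor}$ on $1$-connected graphs lies between $\Omega(n^{3/2}/\log^2n)$ and $O(n^2)$.

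The proof needs many nodes that behave identically. It therefore does not cover unique identifiers or private randomness. It also does not cover short messages combined with unlimited memory, since such nodes need never forget a difference between their histories. Finally, the two-party problem associated with counting is easy, so our reduction says nothing about it. Whether counting with logarithmic memory needs superlinear time is left open.

\begin{thebibliography}{99}

\bibitem{BEFGHK26}
P.~Berenbrink, R.~Els\"asser, T.~Friedetzky, T.~G\"otte, L.~R. Hintze, and D.~Kaaser.
Counting in dynamic networks via load balancing. arXiv:2612.31622, 2026.

\bibitem{BDV26}
T.~Blanc, G.~A. Di~Luna, and G.~Viglietta.
Computing in anonymous dynamic networks with one-bit communications. arXiv:2607.08358, 2026.

\bibitem{CDM27}
N.~Castronuovo, A.~Dennunzio, and L.~Margara.
From one bit to logarithmic messages: Efficient computation in anonymous dynamic networks. arXiv:2612.40541.

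\bibitem{CGS22}
A.~Chakrabarti, P.~Ghosh, and M.~Stoeckl.
Adversarially robust coloring for graph streams. In \emph{ITCS}, 2022.

\bibitem{DV22}
G.~A. Di~Luna and G.~Viglietta.
Computing in anonymous dynamic networks is linear. In \emph{FOCS}, 2022.

\bibitem{DV23}
G.~A. Di~Luna and G.~Viglietta.
Optimal computation in leaderless and multi-leader disconnected anonymous dynamic networks. In \emph{DISC}, 2023.

\bibitem{DV25}
G.~A. Di~Luna and G.~Viglietta.
Efficient computation in congested anonymous dynamic networks. \emph{Distributed Computing}, 2025. arXiv:2301.07849.

\bibitem{DPRSV13}
C.~Dutta, G.~Pandurangan, R.~Rajaraman, Z.~Sun, and E.~Viola.
On the complexity of information spreading in dynamic networks. In \emph{SODA}, 2013.

\bibitem{HKa11}
B.~Haeupler and D.~Karger.
Faster information dissemination in dynamic networks via network coding. In \emph{PODC}, 2011.

\bibitem{HK12}
B.~Haeupler and F.~Kuhn.
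Lower bounds on information dissemination in dynamic networks. In \emph{DISC}, 2012.

\bibitem{KM20}
D.~R. Kowalski and M.~A. Mosteiro.
Polynomial counting in anonymous dynamic networks with applications to anonymous dynamic algebraic computations. \emph{Journal of the ACM}, 67(2), 2020.

\bibitem{KM22}
D.~R. Kowalski and M.~A. Mosteiro.
Efficient distributed computations in anonymous dynamic congested systems with opportunistic connectivity. arXiv:2202.07167, 2022.

\bibitem{KLO10}
F.~Kuhn, N.~Lynch, and R.~Oshman.
Distributed computation in dynamic networks. In \emph{STOC}, 2010.

\bibitem{KO11}
F.~Kuhn and R.~Oshman.
Dynamic networks: Models and algorithms. \emph{SIGACT News}, 42(1), 2011.

\bibitem{KN97}
E.~Kushilevitz and N.~Nisan.
\emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{LPPP05}
Z.~Lotker, B.~Patt-Shamir, E.~Pavlov, and D.~Peleg.
Minimum-weight spanning tree construction in $O(\log\log n)$ communication rounds. \emph{SIAM Journal on Computing}, 35(1), 2005.

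\bibitem{PD24}
G.~Parzych and J.~J. Daymude.
Memory lower bounds and impossibility results for anonymous dynamic broadcast. In \emph{DISC}, 2024. arXiv:2407.09714.

\bibitem{S23}
M.~Stoeckl.
Streaming algorithms for the missing item finding problem. In \emph{SODA}, 2023. arXiv:2211.05170.

\bibitem{YZJ18}
H.~Yu, Y.~Zhao, and I.~Jahja.
The cost of unknown diameter in dynamic networks. \emph{Journal of the ACM}, 65(5), 2018.

\end{thebibliography}

\end{document}
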